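\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Aa}{\mathbb{A}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ex}{\mathrm{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section} \numberwithin{theorem}{section}

\begin{document}

\title[The Critical Risk Parameter]{The Critical Risk Parameter of Zero-sum Ergodic Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study zero-sum stochastic games with Borel state and action spaces, bounded rewards and the risk-sensitive ergodic criterion. B\"auerle and Rieder solved these games for small risk parameters $\gamma$, under a minorization property and a Lyapunov condition for exponentially tilted kernels. We assume only an ordinary drift condition, which may be void, and determine how large $\gamma$ can be. The answer is given by two spectral radii $\rho_\pm$ of the game without rewards. Within the range covered by the drift condition, the Poisson inequalities are solvable uniformly over all rewards with values in $[0,\bar r]$ if and only if $\ln\rho_-<\gamma\bar r<-\ln\rho_+$. Inside this interval the game has a constant value and optimal stationary strategies. Beyond it the finite horizon values of different initial states can separate linearly, and we compute the largest rate. We also give a necessary and sufficient condition for stable solvability with a single reward. Under the hypotheses of B\"auerle and Rieder, with minorization constant $\tilde\alpha$, the interval contains all $\gamma$ with $|\gamma|\bar r<-\ln(1-\tilde\alpha)$. Beyond this bound the game may have no value at all.
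\end{abstract}

\maketitle

\noindent{\small\textsc{Key words:} Risk-sensitive stochastic games, ergodic reward, Poisson equation, spectral radius, non-existence of the value.}

\section{Introduction}

This paper deals with two-person zero-sum stochastic games in discrete time in which the reward $R_n$ of the first $n$ stages is evaluated by
$$\limsup_{n\to\infty}\frac1{n\gamma}\ln \Ex\, e^{\gamma R_n}.$$
The maximizing player is risk-seeking for $\gamma>0$ and risk-averse for $\gamma<0$. Exponentially rare events contribute to this criterion. Ergodicity of the state process therefore does not make the value independent of the initial state, and existence theorems usually ask either for irreducibility or for a small $|\gamma|$. Our aim is to find the exact point at which $|\gamma|$ stops being small.

The criterion goes back to \cite{hm72}. Zero-sum games with countable state space and small costs were solved in \cite{bg14}. B\"auerle and Rieder \cite{br17} treat Borel spaces with the methods of \cite{HM,sos}. They assume a local minorization property, a Lyapunov inequality for all exponentially tilted kernels, and exponential moments. For small $|\gamma|$ they obtain a solution of the Poisson equation and optimal stationary strategies. In \cite{ggpp} the state space is countable, the game is irreducible, and the cost, which may be unbounded, is dominated by the rate in a drift condition. For finite games see \cite{cchh19,cggz}. For a single controller and a global mixing condition, a bound on the span of $\gamma r$ in terms of the logarithm of the mixing coefficient appears in \cite{ds00}. In \cite{ps24} a bound of this type is shown to be sharp over the class of all uncontrolled chains with a given coefficient. Exact criteria are known for finite state spaces through nonlinear Perron--Frobenius theory. Solvability for \emph{all} state-dependent perturbations of the reward is characterized by dominions in \cite{agh15,agh20,ho19}, and \cite{lins} characterizes the operators whose set of positive eigenvectors is non-empty and projectively bounded.

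We improve the ergodic theorem of \cite{br17} in three ways. First, we replace its sufficient conditions by an exact one. We attach two numbers $\rho_+,\rho_-\in[0,1]$ to the transition law. Roughly speaking, $\rho_+^n$ is the probability with which player 1 can be, after $n$ stages, in a set that player 2 is able to avoid from some other initial state. Our main result, Theorem \ref{theo:main}, says that the game is uniformly solvable for all rewards with values in $[0,\bar r]$ if and only if
$$\ln\rho_-<\gamma\bar r<-\ln\rho_+ .$$
It also gives the rate at which the values of different initial states separate outside this interval. The threshold is exact for each transition law, and no minorization, irreducibility or aperiodicity is assumed. Second, Theorem \ref{theo:single} gives a necessary and sufficient finite horizon test for stable solvability with one given reward. Third, under the hypotheses of \cite{br17} we obtain all its conclusions, together with uniqueness, for $|\gamma|\bar r<-\ln(1-\tilde\alpha)$ and without the moment assumption (Corollary \ref{cor:BR}). The range in \cite{br17} is contained in $|\gamma|\bar r<\tilde\alpha/(2e)$. Theorem \ref{theo:novalue} shows that our constant cannot be increased even if one asks only for the existence of a value.

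Two restrictions should be stated. Rewards are bounded, as in \cite{br17}, so the unbounded costs of \cite{ggpp} are not covered. If a Lyapunov function with rate $\alpha$ is used, the characterization applies to $|\gamma|\bar r<-\ln\alpha$. This second restriction is void when one looks for bounded solutions, and it is void under the Lyapunov condition of \cite{br17}.

Section \ref{sec:model} describes the model. Section \ref{sec:fh} contains the finite horizon estimates and a verification theorem. In Section \ref{sec:disc} we construct solutions from a discounted equation, and in Section \ref{sec:erg} we prove the two characterizations. Section \ref{sec:bounds} gives bounds for $\rho_\pm$ and examples. The game without a value is presented in Section \ref{sec:novalue}.

\section{Model Formulation}\label{sec:model}

We use the model of \cite{br17}. The state space $\EE$ and the action spaces $\Aa,\Bb$ are Borel spaces. In state $x$ the players simultaneously select actions from non-empty sets $\Aa_x$ and $\Bb_x$. Player 1 receives $r(x,a,b)\in[0,\bar r]$, where $\bar r>0$, and the next state has law $Q(\cdot|x,a,b)$. We write $Qu(x,a,b):=\int u(x')Q(dx'|x,a,b)$. The following assumptions hold throughout.
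\begin{enumerate}
\item[(A1)] All sets $\Aa_x$ and $\Bb_x$ are compact.
\item[(A2)] $x\mapsto\Aa_x$ and $x\mapsto\Bb_x$ are upper and lower semicontinuous.
\item[(A3)] $r$ is continuous.
\item[(A4)] $Qu$ is continuous whenever $u$ is bounded and continuous.
\end{enumerate}
Since we shall vary $r$, the word \emph{reward} always refers to a bounded, non-negative and continuous function.

Policies $\pi$ of player 1 and $\sigma$ of player 2 are randomized and may depend on the history. A \emph{decision rule} of player 1 is a measurable map $f$ with $f(x)\in\PP(\Aa_x)$, and we identify it with the stationary policy $(f,f,\ldots)$. Decision rules of player 2 are denoted by $g$. With $R_n:=\sum_{k<n}r(X_k,A_k,B_k)$ and $\gamma\ne0$ let
$$v_{n\pi\sigma}(x):=\frac1\gamma\ln\Ex_x^{\pi\sigma}e^{\gamma R_n},\qquad v_n:=\inf_\sigma\sup_\pi v_{n\pi\sigma},\qquad J_{\pi\sigma}:=\limsup_{n\to\infty}\frac{v_{n\pi\sigma}}n .$$
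The ergodic game has a \emph{value} if $\sup_\pi\inf_\sigma J_{\pi\sigma}=\inf_\sigma\sup_\pi J_{\pi\sigma}$. Our only standing stability assumption is the usual drift condition.
\begin{enumerate}
\item[(L)] There are a continuous function $V:\EE\to[1,\infty)$, a non-empty Borel set $C$ with $\bar V:=\sup_CV<\infty$, and constants $\alpha\in(0,1)$, $K>0$ such that $QV$ is continuous and
$$QV(x,a,b)\le\alpha V(x)+K1_C(x)\quad\text{for all }x\in\EE,\ a\in\Aa_x,\ b\in\Bb_x .$$
\end{enumerate}
Every game satisfies (L) with $V\equiv1$, $C=\EE$ and an arbitrarily small $\alpha$. In Sections \ref{sec:fh}--\ref{sec:erg} we assume (L) and
\begin{equation}\label{eq:theta}
\theta:=|\gamma|\bar r<-\ln\alpha .
\end{equation}

The Shapley operator is
$$(Uv)(x):=\inf_{\nu\in\PP(\Bb_x)}\sup_{\mu\in\PP(\Aa_x)}\frac1\gamma\ln\iint e^{\gamma r(x,a,b)}\,Qe^{\gamma v}(x,a,b)\,\mu(da)\nu(db),$$
and the \emph{Poisson equation} is $\phi+v=Uv$. We call $v$ \emph{moderate} if $|\gamma v|-\ln V$ is bounded above. A reward is called \emph{$M$-solvable} if there are $\phi\in\R$, an upper semicontinuous function $v^-$ and a lower semicontinuous function $v^+$ which satisfy the \emph{Poisson inequalities}
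\begin{equation}\label{eq:PI}
\phi+v^-\le Uv^-,\qquad Uv^+\le\phi+v^+,\qquad|\gamma v^\pm|\le M+\ln V .
\end{equation}
Such semicontinuous functions are familiar from risk-neutral games with weakly continuous transitions, see \cite{jn06,ku07}. They are the right notion here, because a continuous solution of the equation need not exist (Example \ref{ex:disc}).

Three further conditions are used only where they are named. For $N\in\N$ let $G_x^{\pi\sigma}:=\frac1N\sum_{k=1}^N\mathrm P_x^{\pi\sigma}(X_k\in\cdot)$, and let $\wedge$ denote the minimum of two measures.
\begin{enumerate}
\item[(A5)] For one of the two players, $Q(B|x,a,b)$ is continuous in his own action for every Borel set $B$.
\item[(O1)] There are $N$ and $\delta>0$ such that for all $x,y\in C$ and all Markov policies $\pi,\sigma$ \emph{there exist} Markov policies $\pi',\sigma'$ with $(G_x^{\pi\sigma'}\wedge G_y^{\pi'\sigma})(\EE)\ge\delta$.
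\item[(O2)] The statement in (O1) holds \emph{for all} Markov policies $\pi',\sigma'$.
\end{enumerate}
Condition (A5) holds if one player has finite action sets. It also holds if $\EE$ is \emph{discrete}, by which we mean countable with the discrete topology. A minorization on $C$ implies (O2) with $N=1$.

\begin{remark}\label{rem:norm}
It suffices to give the proofs for the \emph{normalized game}, in which $\gamma=1$ and $0\le r\le\theta$. For $\gamma>0$ replace $r$ by $\gamma r$. For $\gamma<0$ replace $r$ by $|\gamma|(\bar r-r)$ and interchange the players; the new payoff over $n$ stages is $|\gamma|(n\bar r-v_{n\pi\sigma})$. In both cases $v$ is replaced by $\gamma v$. Infimum and supremum commute for all functions to which we apply $U$. Moreover, we derive optimality from inequalities that hold for every $n$, so the change of sign does not conflict with the $\limsup$ in $J_{\pi\sigma}$.
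\end{remark}

\section{Finite Horizon Game}\label{sec:fh}

Let $\mathcal B_V$ be the space of Borel functions with $\|u\|_V:=\sup|u|/V<\infty$. Its upper semicontinuous, lower semicontinuous and continuous members form the sets $\mathcal U_V$, $\mathcal L_V$ and $\mathcal C_V$. In the normalized game put
$$\tilde Qu(x,\mu,\nu):=\iint e^{r}\,Qu\;d\mu\,d\nu,\qquad Tu:=\inf_\nu\sup_\mu\tilde Qu,\qquad\bar Qu:=\sup_{a,b}Qu ,$$
so that $Uv=\ln Te^v$. We write $T_0$ for the operator $T$ with $r\equiv0$. Both operators are monotone and positively homogeneous, and $T_0$ commutes with the addition of constants. Moreover
\begin{equation}\label{eq:elem}
T_0u\le Tu\le e^\theta T_0u\quad(u\ge0),\qquad Tu-Tu'\le e^\theta\bar Q(u-u')^+ .
\end{equation}
The first lemma collects standard facts.

\begin{lemma}\label{lem:T}
\begin{itemize}
\item[a)] Let $u\in\mathcal U_V$. Then $Tu=\sup_\mu\inf_\nu\tilde Qu\in\mathcal U_V$, and there is a \emph{maximin rule} $f$, that is, $\tilde Qu(x,f(x),\nu)\ge Tu(x)$ for all $x,\nu$. If $u_k\in\mathcal U_V$ and $u_k\downarrow u$, then $Tu_k\downarrow Tu$.
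\item[b)] Let $u\in\mathcal L_V$. Then $Tu=\sup_\mu\inf_\nu\tilde Qu\in\mathcal L_V$, and there is a \emph{minimax rule} $g$, that is, $\tilde Qu(x,\mu,g(x))\le Tu(x)$ for all $x,\mu$. If $u_k\in\mathcal L_V$ and $u_k\uparrow u$, then $Tu_k\uparrow Tu$.
\item[c)] For $u\in\mathcal C_V$ the game with payoff $\Ex_x^{\pi\sigma}[e^{R_n}u(X_n)]$ has the value $T^nu(x)$, and both players have optimal Markov policies. In particular $v_n=\ln T^n1$.
\item[d)] If $\EE$ is discrete, $T$ preserves pointwise convergence of sequences that are bounded in $\mathcal B_V$.
\end{itemize}
\end{lemma}

\begin{proof}
a) The function $\|u\|_VV-u$ is an increasing limit of bounded continuous functions. By (A4) and the continuity of $QV$, the function $Qu$ is upper semicontinuous, and so is $\tilde Qu$. The correspondences $x\mapsto\PP(\Aa_x)$ and $x\mapsto\PP(\Bb_x)$ are continuous with compact values \cite{hvv}. Since $\tilde Qu$ is affine in $\mu$ and in $\nu$, infimum and supremum commute by \cite[Theorem 2]{fan53}. By Berge's theorem, $\inf_\nu\tilde Qu$ is upper semicontinuous in $(x,\mu)$. Its maximum over $\mu$ is therefore upper semicontinuous and is attained by a measurable selector \cite[Section 2.4]{br11}. Finally, a maximum over a compact set commutes with decreasing limits of upper semicontinuous functions.

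Part b) is symmetric, and c) follows by backward induction. For d) apply a) to $\sup_{j\ge k}u_j$ and b) to $\inf_{j\ge k}u_j$.
\end{proof}

Put $\kappa:=e^\theta\alpha<1$, $K':=K/(1-\alpha)$ and $\Gamma:=1+e^\theta K/(1-\kappa)$. Iterating (L) gives
\begin{equation}\label{eq:EV}
\Ex_x^{\pi\sigma}V(X_n)\le\alpha^nV(x)+K' .
\end{equation}
Next we show that the terminal weights $V$ and $1/V$ do not affect growth rates.

\begin{lemma}\label{lem:weight}
In the normalized game, for all $x,\pi,\sigma$ and $n$,
$$\Ex_x^{\pi\sigma}[e^{R_n}V(X_n)]\le\Gamma V(x)\,\Ex_x^{\pi\sigma}e^{R_n},\qquad\Ex_x^{\pi\sigma}\Big[\frac{e^{R_n}}{V(X_n)}\Big]\ge\frac{\Ex_x^{\pi\sigma}e^{R_n}}{\Gamma V(x)} .$$
Consequently $T^nV\le\Gamma V\,T^n1$, $\;T^n(1/V)\ge T^n1/(\Gamma V)$ and $\|T^nV\|_V\le\Gamma\sup_CT^n1$.
\end{lemma}

\begin{proof}
Let $a_n:=\Ex[e^{R_n}V(X_n)]$ and $b_n:=\Ex e^{R_n}$. Then $a_{n+1}\le\kappa a_n+e^\theta Kb_n$ and $1\le b_n\le b_{n+1}$. This gives the first inequality. The second follows from the Cauchy--Schwarz inequality $b_n^2\le a_n\Ex[e^{R_n}/V(X_n)]$. Lemma \ref{lem:T} c) yields the next two. The last one follows by induction, since $T^nV/V\le\Gamma T^n1$ on $C$, $\;T^nV/V\le\kappa\|T^{n-1}V\|_V$ outside $C$, and $T^n1$ increases in $n$.
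\end{proof}

\begin{theorem}\label{theo:verif}
Let $r$ be $M$-solvable and put $h:=(2M+\ln\Gamma+2\ln V)/|\gamma|$.
\begin{itemize}
\item[a)] There are decision rules $f^*,g^*$ such that for all $n,\pi,\sigma$
$$v_{n\pi g^*}-h\le n\phi\le v_{nf^*\sigma}+h .$$
In particular $|v_n-n\phi|\le h$, so $\phi$ is unique and lies in $[0,\bar r]$.
\item[b)] The ergodic game has the constant value $\phi$, and $J_{\pi g^*}\le J_{f^*g^*}=\phi\le J_{f^*\sigma}$ for all $\pi,\sigma$.
\end{itemize}
\end{theorem}

\begin{proof}
In the normalized game let $u^\pm:=e^{v^\pm}$. Let $f^*$ be a maximin rule for $u^-$ and $g^*$ a minimax rule for $u^+$. Successive conditioning and Lemma \ref{lem:weight} give
\begin{gather*}
e^{n\phi-M}/V(x)\le\Ex_x^{f^*\sigma}[e^{R_n}u^-(X_n)]\le e^M\Gamma V(x)\,\Ex_x^{f^*\sigma}e^{R_n},\\
e^{n\phi+M}V(x)\ge\Ex_x^{\pi g^*}[e^{R_n}u^+(X_n)]\ge e^{-M}(\Gamma V(x))^{-1}\Ex_x^{\pi g^*}e^{R_n}.
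\end{gather*}
This is a), and b) follows after division by $n$.
\end{proof}

\section{Discounted Approximation}\label{sec:disc}

In this section the game is normalized. For $\varepsilon>0$ the map $v\mapsto Uv/(1+\varepsilon)$ is a contraction, in the supremum norm, of the set of continuous functions with $0\le v\le\theta/\varepsilon$. This is a standard way of perturbing a non-expansive operator. The exponential $u_\varepsilon$ of the fixed point satisfies
\begin{equation}\label{eq:disc}
Tu_\varepsilon=u_\varepsilon^{1+\varepsilon},\qquad1\le u_\varepsilon^\varepsilon\le e^\theta,\qquad e^{-\theta}u_\varepsilon\le T_0u_\varepsilon\le e^\theta u_\varepsilon ,
\end{equation}
where the last statement follows from \eqref{eq:elem}. Let $i_\varepsilon:=\inf_Cu_\varepsilon$, $s_\varepsilon:=\sup_Cu_\varepsilon$ and $p:=\theta/\ln(1/\alpha)\in(0,1)$.

\begin{lemma}\label{lem:max}
\begin{itemize}
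\item[a)] Let $d\in\mathcal B_V$ and $\eta\ge0$. If $d\le0$ on $C$ and $d\le e^\theta\bar Qd^++\eta V$ outside $C$, then $d\le\eta V/(1-\kappa)$.
\item[b)] $i_\varepsilon/V\le u_\varepsilon\le s_\varepsilon V^p$.
\end{itemize}
\end{lemma}

\begin{proof}
a) By (L) we have $\|d^+\|_V\le\kappa\|d^+\|_V+\eta$.

b) Outside $C$, Jensen's inequality gives $QV^p\le e^{-\theta}V^p$ and $Q(1/V)\ge1/(\alpha V)\ge e^\theta/V$. For $d:=u_\varepsilon-s_\varepsilon V^p$ we thus have $u_\varepsilon\le e^\theta T_0u_\varepsilon\le s_\varepsilon V^p+e^\theta\bar Qd^+$ outside $C$. For $d:=i_\varepsilon/V-u_\varepsilon$ we have $u_\varepsilon\ge e^{-\theta}T_0u_\varepsilon\ge i_\varepsilon/V-\bar Qd^+$ outside $C$. In both cases a) applies with $\eta=0$.
\end{proof}

The next lemma is needed only for continuity and uniqueness of the solution.

\begin{lemma}\label{lem:stab}
Assume (O2). Let $H\ge1$, $\lambda\in[1,e^\theta]$ and $\eta>0$. Let $u,u'$ be continuous functions between $1/(HV)$ and $HV$ with $\sup_Cu=\sup_Cu'=1$, and suppose that $\|Tu-\lambda u\|_V\le\eta$ and $\|Tu'-\lambda u'\|_V\le\eta$. Then $\|u-u'\|_V=O(\eta)$, with a constant that depends only on $H$, $\theta$ and the constants in (L) and (O2).
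\end{lemma}

\begin{proof}
Let $s:=\sup_Cu/u'$ and $i:=\inf_Cu/u'$, so that $i\le1\le s\le H^2\bar V^2$. Put $d_1:=su'-u$ and $d_2:=u-iu'$. Both functions have infimum $0$ on $C$.

Take a maximin rule $f$ for $u$ and a minimax rule $g'$ for $u'$. Let $Q_{fg'}$ and $\tilde Q_{fg'}$ be the corresponding kernels and $P:=\lambda^{-1}\tilde Q_{fg'}$. Then $Pd_1\le d_1+(1+s)\eta V$, and Lemma \ref{lem:max} a) gives $-d_1\le O(\eta)V$. Since $Q_{fg'}\le e^\theta P$, it follows that
$$Q_{fg'}d_1^+\le e^\theta d_1^++O(\eta)V .$$
Iterate this at most $N$ times and choose $x\in C$ with $d_1(x)\le\eta$. We obtain $\int d_1^+dG_x^{fg'}=O(\eta)$. In the same way, a maximin rule $f'$ for $u'$ and a minimax rule $g$ for $u$ give $-d_2\le O(\eta)V$ and $\int d_2^+dG_y^{f'g}=O(\eta)$ for some $y\in C$.

Let $\xi:=G_x^{fg'}\wedge G_y^{f'g}$. As $d_1+d_2=(s-i)u'$, we get $(s-i)\int u'd\xi=O(\eta)$. By the Cauchy--Schwarz inequality, (O2) and \eqref{eq:EV},
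$$\int u'd\xi\ge\frac{\xi(\EE)^2}{H\int Vd\xi}\ge\frac{\delta^2}{H(\bar V+K')} .$$
Hence $s-i=O(\eta)$. The claim now follows from $iu'-O(\eta)V\le u\le su'+O(\eta)V$.
\end{proof}

\begin{theorem}\label{theo:exist}
Suppose that there is a constant $H$ with
\begin{equation}\label{eq:H}
s_\varepsilon\le Hi_\varepsilon\quad\text{for all }\varepsilon>0 .
\end{equation}
\begin{itemize}
\item[a)] The reward is $M$-solvable with $M=\ln H$.
\item[b)] Under (A5) the Poisson equation has a moderate Borel solution $v$, and infimum and supremum commute in $Uv$.
\item[c)] Under (O2) it has a moderate continuous solution, which is unique in this class up to an additive constant.
\end{itemize}
\end{theorem}

\begin{proof}
a) The function $z_\varepsilon:=u_\varepsilon/s_\varepsilon$ satisfies $1/(HV)\le z_\varepsilon\le V^p$ and $Tz_\varepsilon=s_\varepsilon^\varepsilon z_\varepsilon^{1+\varepsilon}$. For $\varepsilon\le(1-p)/(2p)$ we have
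$$|z_\varepsilon^{1+\varepsilon}-z_\varepsilon|\le\varepsilon\max\{1,V^{(1+p)/2}\ln V\}\le\frac{2\varepsilon}{1-p}V .$$
Choose a sequence $\varepsilon_j\to0$ along which $s_\varepsilon^\varepsilon$ converges to some $\lambda\in[1,e^\theta]$, and write $z_j:=z_{\varepsilon_j}$. Then
$$\eta_k:=\sup_{j\ge k}\|Tz_j-\lambda z_j\|_V\to0 .$$
Let $\bar z_k$ be the upper semicontinuous envelope of $\sup_{j\ge k}z_j$. The function $T\bar z_k+\eta_kV$ is upper semicontinuous and dominates $\lambda z_j$ for all $j\ge k$. Hence it dominates $\lambda\bar z_k$. The sequence $\bar z_k$ decreases to some $u^-\in\mathcal U_V$, and Lemma \ref{lem:T} a) gives $Tu^-\ge\lambda u^-$. Likewise the lower semicontinuous envelopes of $\inf_{j\ge k}z_j$ increase to some $u^+\in\mathcal L_V$ with $Tu^+\le\lambda u^+$. Both limits lie between $1/(HV)$ and $V$. Thus $\phi:=\ln\lambda$ and $v^\pm:=\ln u^\pm$ satisfy \eqref{eq:PI}.

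b) Let $H':=H\bar V^2$. Then $u^-\le H'u^+$ on $C$. By \eqref{eq:elem} and Lemma \ref{lem:max} a) this inequality holds everywhere.

Suppose first that (A5) holds for the minimizer. The functions $y_n:=\lambda^{-n}T^nu^-\in\mathcal U_V$ increase to a Borel function $y\le H'u^+$. By (A5), $\nu\mapsto\sup_\mu\tilde Qy_n(x,\mu,\nu)$ is lower semicontinuous on the compact set $\PP(\Bb_x)$. The minimum therefore commutes with the increasing limit, and $Ty=\lambda y$. Also $\sup_\mu\inf_\nu\tilde Qy\ge\lim_nTy_n=Ty$. If (A5) holds for the maximizer, apply the symmetric argument to the sequence $\lambda^{-n}T^n(H'u^+)$, which decreases and stays above $u^-$.

c) By Lemma \ref{lem:stab}, $(z_j)$ is a Cauchy sequence in $\mathcal C_V$. By \eqref{eq:elem} its limit $z$ satisfies $Tz=\lambda z$. Two moderate continuous solutions have the same constant $\phi$ by Theorem \ref{theo:verif}. After normalization, Lemma \ref{lem:stab} applies to their exponentials with every $\eta>0$, so they coincide.
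\end{proof}

\section{Ergodic Game}\label{sec:erg}

It remains to decide when the Harnack inequality \eqref{eq:H} holds.

\subsection{A single reward}

Let $w:=|\gamma|^{-1}\ln V$. For a continuous function $q$ on $\EE$ let $U_qv:=q+Uv$. Consider the following condition.
\begin{enumerate}
\item[(S)] There are $N\in\N$ and $\bar q>0$ such that
$$\sup_q\sup_{x,y\in C}\big\{(U_q^Nw)(x)-(U_q^N(-w))(y)\big\}<N\bar q ,$$
where $q$ runs through the continuous functions from $\EE$ to $[0,\bar q]$.
\end{enumerate}
In words, a state-dependent bonus of at most $\bar q$ per stage cannot separate the $N$-stage values of two initial states by the full amount $N\bar q$. One horizon suffices, and $\bar q$ may be large. The next theorem is a Borel space counterpart of the finite-dimensional criterion in \cite[Theorem 3.1]{lins}.

\begin{theorem}\label{theo:single}
The following statements are equivalent.
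\begin{itemize}
\item[(i)] Condition (S) holds.
\item[(ii)] There are $\eta>0$ and $M$ such that every reward $r'$ with $r\le r'\le r+\eta$ is $M$-solvable.
\end{itemize}
They imply \eqref{eq:H}, and hence all conclusions of Theorems \ref{theo:verif} and \ref{theo:exist}.
\end{theorem}

\begin{proof}
Condition (S) is invariant under normalization; for $\gamma<0$ replace $q$ by $|\gamma|(\bar q-q)$ and interchange $x$ and $y$. With $T_q:=e^qT$ it says that, for some $\delta>0$ and all $q$,
\begin{equation}\label{eq:S}
\sup_CT_q^NV\le e^{N\bar q-\delta}\inf_CT_q^N(1/V).
\end{equation}

Assume \eqref{eq:S}. Fix $\varepsilon$ and write $u,i,s$ for $u_\varepsilon,i_\varepsilon,s_\varepsilon$. Put $t:=\sqrt{is}$, $\tau:=\sqrt{s/i}$ and $\lambda:=t^\varepsilon\ge1$. By \eqref{eq:disc} we have $Tu\ge\lambda u$ on $\{u\ge t\}$ and $Tu\le\lambda u$ on $\{u\le t\}$. Choose a continuous $q:\EE\to[0,\bar q]$ with $q=0$ on $\{u\le t/2\}$ and $q=\bar q$ on $\{u\ge t\}$. Suppose that $\tau\ge2e^{N(\theta+\bar q)}$. We claim that for $k\le N$
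\begin{equation}\label{eq:two}
T_q^k(i/V)\le\lambda^ku,\qquad T_q^ku\ge(\lambda e^{\bar q})^k\big(u-ke^{k\theta}t\big).
\end{equation}
For $k=0$ the first inequality is Lemma \ref{lem:max} b). On $\{u>t/2\}$ it always holds, because its left-hand side is at most $ie^{N(\theta+\bar q)}\le t/2$. On $\{u\le t/2\}$ it passes from $k$ to $k+1$, because $T_qu\le\lambda u$ there. The second inequality follows by induction from $T_qu\ge\lambda e^{\bar q}(u-t)$ and from $T_q(u-c)\ge T_qu-e^{\theta+\bar q}c$ for constants $c\ge0$.

Since $u\le sV$, \eqref{eq:two} yields
$$\inf_CT_q^N(1/V)\le\lambda^N,\qquad\sup_CT_q^NV\ge\lambda^Ne^{N\bar q}\big(1-Ne^{N\theta}/\tau\big).$$
Now \eqref{eq:S} gives $\tau\le Ne^{N\theta}/(1-e^{-\delta})$. Thus \eqref{eq:H} holds with
$$H=\max\big\{2e^{N(\theta+\bar q)},\,Ne^{N\theta}/(1-e^{-\delta})\big\}^2 .$$
Choose $0<\eta\le\delta/(2N)$ with $\theta+\eta<-\ln\alpha$. Every $r'$ between $r$ and $r+\eta$ satisfies \eqref{eq:S} with $\delta/2$ in place of $\delta$. Hence (ii) follows from Theorem \ref{theo:exist}.

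Conversely assume (ii), where we may suppose $\theta+\eta<-\ln\alpha$. Apply Theorem \ref{theo:verif} and Lemma \ref{lem:weight} to the rewards $r+q$ with $0\le q\le\eta$. They show that $\sup_CT_q^nV/\inf_CT_q^n(1/V)$ is bounded uniformly in $n$ and $q$. So \eqref{eq:S} holds with $\bar q=\eta$ and large $N$.
\end{proof}

\subsection{The critical risk parameter}

We now turn to the game without rewards. For non-negative $c\in\mathcal C_V$ let
$$\hat Tc:=\max\{c,T_0c\}.$$
Thus $\hat T^mc$ is the value of the game in which the maximizer stops within $m$ stages and collects $c$. A bounded sequence $(c_j)$ of non-negative functions in $\mathcal C_V$ is called \emph{avoidable} if
$$\lim_{j\to\infty}\inf_C\hat T^mc_j=0\quad\text{for every }m .$$
If $(c_j)$ is avoidable, so are $(\hat T^nc_j)$ and the smaller sequence $(T_0^nc_j)$. Hence the numbers
$$\varrho_n:=\sup\Big\{\limsup_{j\to\infty}\|T_0^nc_j\|_V:\ (c_j)\text{ avoidable},\ c_j\le V\Big\}$$
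satisfy $\varrho_{n+m}\le\varrho_n\varrho_m$. By \eqref{eq:EV} they are at most $1+K'$. We can therefore define
$$\rho_+:=\lim_{n\to\infty}\varrho_n^{1/n}=\inf_n\varrho_n^{1/n}\in[0,1].$$
This number does not change if the weight $V$ in the definition of $\varrho_n$ is replaced by an equivalent one. Let $\rho_-$ be the same quantity with the players interchanged. Neither number depends on $r$ or $\gamma$. Put
$$\theta^*:=-\ln\rho_+\ \text{ if }\gamma>0,\qquad\theta^*:=-\ln\rho_-\ \text{ if }\gamma<0,$$
with $-\ln0=\infty$. Finally let
$$\Omega_n:=\sup_{0\le r\le\bar r}\ \sup_{x,y\in C}\big(v_n(x)-v_n(y)\big),$$
where the first supremum is over all rewards bounded by $\bar r$. We can now state the main result.

\begin{theorem}\label{theo:main}
Assume (A1)--(A4), (L) and \eqref{eq:theta}.
\begin{itemize}
\item[a)] The following statements are equivalent.
\begin{itemize}
\item[(i)] $|\gamma|\bar r<\theta^*$.
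\item[(ii)] There is an $M$ such that every reward with $0\le r\le\bar r$ is $M$-solvable.
\item[(iii)] $\sup_n\Omega_n<\infty$.
\end{itemize}
\item[b)] Let $|\gamma|\bar r<\theta^*$ and $0\le r\le\bar r$. Then the ergodic game has a constant value $\phi$, and both players have optimal stationary policies, which satisfy the bounds of Theorem \ref{theo:verif}. Under (A5) the Poisson equation has a moderate Borel solution. Under (O2) it has a moderate continuous solution, unique in this class up to an additive constant.
\item[c)] In all cases
$$\lim_{n\to\infty}\frac{\Omega_n}n=\Big(\bar r-\frac{\theta^*}{|\gamma|}\Big)^+ .$$
\item[d)] If $|\gamma|\bar r>\theta^*$, $\EE$ is discrete and $C$ is finite, then there is a reward with $0\le r\le\bar r$ for which the ergodic game has no constant value.
\end{itemize}
\end{theorem}

\begin{proof}
We normalize the game and write $\rho:=e^{-\theta^*}$. For $0<\theta'<-\ln\alpha$ we call a sequence of positive continuous functions \emph{$\theta'$-degenerate} if
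$$c_j\le V^{\theta'/\ln(1/\alpha)},\qquad\sup_Cc_j=1,\qquad\inf_Cc_j\to0,\qquad e^{-\theta'}c_j\le T_0c_j\le e^{\theta'}c_j .$$
Such a sequence is avoidable, since $\hat T^mc_j\le e^{m\theta'}c_j$. By \eqref{eq:disc} and Lemma \ref{lem:max} b), applied to the functions $u_\varepsilon/s_\varepsilon$, we have the following alternative. Either \eqref{eq:H} holds with one constant $H$ for all rewards bounded by $\theta'$, or there is a $\theta'$-degenerate sequence.

\emph{Step 1: the case $\theta<\theta^*$.} A $\theta$-degenerate sequence would satisfy $\|T_0^nc_j\|_V\ge e^{-n\theta}/\bar V$ for all $n$ and $j$. This would give $\rho\ge e^{-\theta}$, which is false. Hence \eqref{eq:H} holds uniformly in $r$. Theorems \ref{theo:exist} and \ref{theo:verif} now prove b) and (i)$\Rightarrow$(ii). The implication (ii)$\Rightarrow$(iii) is contained in Theorem \ref{theo:verif} a).

\emph{Step 2: test rewards.} For non-negative $d\in\mathcal C_V$ and $\eta>0$ let $r_{d,\eta}:\EE\to[0,\theta]$ be continuous, equal to $0$ on $\{d\le\eta\}$ and equal to $\theta$ on $\{d\ge2\eta\}$. For the reward $r=r_{d,\eta}$ we have $T=e^rT_0$ and
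\begin{equation}\label{eq:test}
T^k1\le1+e^{n\theta}\eta^{-1}\hat T^kd,\qquad k=0,\ldots,n .
\end{equation}
Indeed, on $\{d>\eta\}$ the right-hand side exceeds $e^{n\theta}\ge T^k1$. On $\{d\le\eta\}$ the operators $T$ and $T_0$ agree, so the inequality passes from $k$ to $k+1$.

\emph{Step 3: proof of c).} Let $\theta>\theta^*$ and fix $n$. Since $\varrho_n\ge\rho^n>0$, there is an avoidable sequence with $c_j\le V$ and $\|T_0^nc_j\|_V\ge\rho^n/2$ for all $j$. Put $\eta:=\rho^n/8$ and choose $c=c_j$ with $\inf_C\hat T^{2n}c\le\eta e^{-n\theta}$. Let $d:=\hat T^nc$ and $r:=r_{d,\eta}$. Then \eqref{eq:test} gives $\inf_CT^n1\le2$. On the other hand
$$T^kV\ge e^{k\theta}(T_0^kc-2\eta),\qquad k=0,\ldots,n .$$
This is clear for $k=0$ and at points where $T_0^kc\le2\eta$. At all other points $d\ge2\eta$, so $r=\theta$, and the inequality follows from the one for $k-1$. With Lemma \ref{lem:weight} we obtain $\Gamma\sup_CT^n1\ge\|T^nV\|_V\ge(e^\theta\rho)^n/4$. Hence
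\begin{equation}\label{eq:lower}
\Omega_n\ge n(\theta-\theta^*)-\ln(8\Gamma).
\end{equation}

For the upper bound let $0<\theta'<\theta^*\le\theta$. Replacing $r$ by $(\theta'/\theta)r$ lowers $v_n$ by an amount between $0$ and $n(\theta-\theta')$. Step 1 therefore gives $\Omega_n\le n(\theta-\theta')+O(1)$, and we let $\theta'\uparrow\theta^*$. If $\theta^*=0$ we use $\Omega_n\le n\theta$, and if $\theta<\theta^*$ the sequence $\Omega_n$ is bounded. As $\Omega_n\ge0$, this proves c).

By \eqref{eq:lower}, statement (iii) fails for $\theta>\theta^*$. Together with Theorems \ref{theo:exist} and \ref{theo:verif} and the alternative above, this shows that a $\theta'$-degenerate sequence exists whenever $\theta^*<\theta'<-\ln\alpha$.

\emph{Step 4: (iii) fails for $\theta=\theta^*$.} Suppose that $2e^{\Omega_n}\le D$ for all $n$. Fix $\theta_1\in(\theta,-\ln\alpha)$ and let $p_1:=\theta_1/\ln(1/\alpha)<1$. Given $n$, choose $\theta'\in(\theta,\theta_1)$ with $e^{n(\theta'-\theta)}\le2$, and put $\eta:=1/(16nD)$. Let $c$ be a member of a $\theta'$-degenerate sequence with $\inf_C\hat T^nc\le\eta e^{-n\theta}$, and let $r:=r_{c,\eta}$. By \eqref{eq:test} we have $\inf_CT^n1\le2$, and so $\sup_CT^n1\le D$.

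Start the game at a point $x\in C$ with $c(x)\ge1/2$. Let the maximizer use a maximin rule for $c$, and let the minimizer play optimally in the $n$-stage game. Then $\Ex e^{R_k}\le D$ for $k\le n$. Put $F_k:=\{c(X_k)\ge2\eta\}$ and
$$m_k:=\Ex[e^{R_k}c(X_k)],\qquad m_k':=\Ex[e^{R_k}c(X_k)1_{F_k}].$$
We have $m_k'\ge m_k-2\eta D$. Since $r(X_k)=\theta$ on $F_k$ and $T_0c\ge e^{-\theta'}c$, we also have $m_{k+1}\ge e^{\theta-\theta'}m_k'$. Hence $m_k'\ge\frac14-2n\eta D=\frac18$ for $k<n$. Now $c\le V^{p_1}$, H\"older's inequality and Lemma \ref{lem:weight} give
$$\tfrac18\le(\Gamma\bar VD)^{p_1}\,\Ex[e^{R_k}1_{F_k}]^{1-p_1}.$$
Thus $\Ex[e^{R_k}1_{F_k}]\ge\zeta$ for a constant $\zeta>0$ which depends neither on $k$ nor on $n$. Consequently
$$D\ge\sum_{k<n}\Ex\big[e^{R_{k+1}}-e^{R_k}\big]\ge n(e^\theta-1)\zeta ,$$
which is false for large $n$. This completes the proof of a).

\emph{Step 5: proof of d).} Take $\theta'\in(\theta^*,\theta)$, and let $c$ be the pointwise limit of a subsequence of a $\theta'$-degenerate sequence. By Lemma \ref{lem:T} d) we have $e^{-\theta'}c\le T_0c\le e^{\theta'}c$. Since $C$ is finite, $c$ takes both values $0$ and $1$. Let $r:=\theta1_{\{c>0\}}$. On $\{c=0\}$ we have $T_0c=0$. The minimizer can thus keep the state in this set, and then $R_n=0$. On the other hand $Tc\ge e^{\theta-\theta'}c$ and $c\le V$. By Lemma \ref{lem:weight}, a maximin rule for $c$ guarantees $\Ex_xe^{R_n}\ge e^{n(\theta-\theta')}/(\Gamma V(x))$ when $c(x)=1$. So there is no constant value.
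\end{proof}

\section{Bounds for the Critical Parameter}\label{sec:bounds}

Following \cite{agh20,ho19}, we call a non-empty set $D\subset\EE$ a \emph{dominion} of a player if he has a decision rule under which the state never leaves $D$. The next lemma is stated for $\rho_+$. It holds for $\rho_-$ with the players interchanged.

\begin{lemma}\label{lem:bounds}
Assume (L).
\begin{itemize}
\item[a)] If (O1) holds, then $\rho_+<1$.
\item[b)] Let $\xi$ be a measure and $\beta$ a constant such that $Q(\cdot|x,a,b)\ge\xi$ and $QV(x,a,b)-\int Vd\xi\le\beta V(x)$ for all $x\in C$ and all $a,b$. Then $\rho_+\le\max\{\alpha,\beta\}$.
\item[c)] If $\EE$ is discrete, $C$ is finite and $\EE$ is the only dominion of player 2, then $\rho_+\le\alpha$.
\item[d)] If $\EE=C$ is finite and $V\equiv1$, then $\varrho_n=\max_D\|T_0^n1_{\EE\setminus D}\|_\infty$, where $D$ runs through the dominions of player 2.
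\end{itemize}
\end{lemma}

\begin{proof}
Let $(c_j)$ be avoidable. By $o(1)$ we denote constants that tend to $0$ as $j\to\infty$.

a) Suppose first that $c_j\le1$, and let $d:=\hat T^Nc_j\le1$. By Lemma \ref{lem:T} there is a Markov policy $\pi$ which makes $(T_0^{N-k}c_j(X_k))_{k\le N}$ a submartingale against every opponent. There is also a Markov policy $\sigma$ which makes $(\hat T^{N-k}d(X_k))_{k\le N}$ a supermartingale. Note that $T_0^{N-k}c_j\le d\le\hat T^{N-k}d$. For $x,y\in C$ and the policies $\pi',\sigma'$ from (O1) we get
$$T_0^Nc_j(x)\le\int d\;dG_x^{\pi\sigma'}\le1-\delta+\int d\;dG_y^{\pi'\sigma}\le1-\delta+\hat T^{2N}c_j(y).$$
Applied to the avoidable sequence $(T_0^kc_j)$, this gives $T_0^{N+k}c_j\le1-\delta+o(1)$ on $C$ for each $k$. By (L) and induction on $k$,
$$T_0^{N+k}c_j\le1-\delta+\alpha^kV+o(1)\quad\text{on }\EE .$$
As in \cite{HM}, we pass to the equivalent weight $V':=1+\beta V$, here with $\beta:=\delta/(2K')$. If $c_j\le V'$, then $c_j\le\min\{c_j,1\}+\beta V$, and \eqref{eq:EV} yields
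$$T_0^{N+k}c_j\le1-\delta/2+\alpha^k(1+\beta)V+o(1).$$
For $k$ with $\alpha^k(1+\beta)\le\beta/2$ the right-hand side is at most $(1-\delta/2)V'+o(1)$. Hence $\rho_+^{N+k}\le1-\delta/2$.

b) Let $c_j\le V$. We have $\int c_jd\xi\le\inf_CT_0c_j\to0$. Therefore $T_0c_j\le\beta V+o(1)$ on $C$, while $T_0c_j\le\alpha V$ outside $C$.

c), d) Let $c_j\le V$, and let $c$ be the pointwise limit of a subsequence. By Lemma \ref{lem:T} d) and the finiteness of $C$, there is a point $y\in C$ with $\hat T^mc(y)=0$ for all $m$. The increasing limit $\bar c:=\lim_m\hat T^m\min\{c,1\}$ satisfies $T_0\bar c\le\bar c$. Hence $D:=\{\bar c=0\}$ is a dominion of player 2 on which $c$ vanishes. In c) this means $c=0$. So $T_0c_j\to0$ on $C$, and $\varrho_1\le\alpha$. In d) it means $c\le1_{\EE\setminus D}$. Conversely, the constant sequence $1_{\EE\setminus D}$ is avoidable for every dominion $D$ of player 2.
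\end{proof}

By a), the ordinary drift condition and (O1) already give an interval of admissible parameters on both sides of $\gamma=0$. By c), irreducible discrete games with finite $C$ are solvable in the whole range \eqref{eq:theta}. This is the range obtained in \cite{ggpp} for bounded costs, there with the cost averaged over the mixed actions inside the exponential.

We now compare with \cite{br17}. The ergodicity conditions of that paper are as follows.
\begin{enumerate}
\item[(E1)] There are $W:\EE\to[0,\infty)$, $\bar\alpha\in(0,1)$ and $\bar K>0$ with $\int Wd\psi_v\le\bar\alpha W(x)+\bar K$ for all $x,\mu,\nu$ and all measurable $v=O(1+W)$. Here $\psi_v$ is the probability measure proportional to $e^{\gamma v(x')}\iint e^{\gamma r(x,a,b)}Q(dx'|x,a,b)\mu(da)\nu(db)$.
\item[(E2)] There are a probability measure $\xi_0$, $\tilde\alpha\in(0,1)$ and $\bar R>2\bar K/(1-\bar\alpha)$ with $Q(\cdot|x,a,b)\ge\tilde\alpha\xi_0$ whenever $W(x)\le\bar R$.
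\end{enumerate}
In addition, \cite{br17} assumes an exponential moment condition (F), and a condition (A4$'$) which implies (A4) and the continuity of $W$.

\begin{corollary}\label{cor:BR}
Assume (A1)--(A4) and (E1) with a continuous function $W$.
\begin{itemize}
\item[a)] Condition (L) holds with arbitrarily small $\alpha$. Hence Theorems \ref{theo:single} and \ref{theo:main} apply to every $\gamma\ne0$.
\item[b)] Assume also (E2) and $|\gamma|\bar r<-\ln(1-\tilde\alpha)$. Then the Poisson equation has a continuous solution $v=O(1+W)$, unique in this class up to an additive constant. The constant $\phi$ is the value of the game, and both players have optimal stationary policies.
\end{itemize}
\end{corollary}

\begin{proof}
a) Fix $x,a,b$ and let $B:=\{W>\bar\alpha W(x)+\bar K\}$. Suppose that $Q(B|x,a,b)>0$. Apply (E1) to the pure actions $a,b$ and to $v=n1_B/\gamma$, and let $n\to\infty$. This gives $\int_BWdQ/Q(B)\le\bar\alpha W(x)+\bar K$, which contradicts the definition of $B$. Hence
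\begin{equation}\label{eq:path}
W(x')\le\bar\alpha W(x)+\bar K\quad\text{for }Q(\cdot|x,a,b)\text{-almost all }x' .
\end{equation}
Take $\bar R>2\bar K/(1-\bar\alpha)$ and $t>0$, and put $R':=\bar\alpha\bar R+\bar K<\bar R$, $C:=\{W\le\bar R\}$ and $V:=\exp(t(W-R')^+)$. By \eqref{eq:path} we have $QV=1$ on $C$ and $QV\le e^{-t(\bar R-R')}V$ outside $C$. Locally in $x$, \eqref{eq:path} allows us to truncate $V$ under the integral, so $QV$ is continuous. Thus (L) holds with $\alpha=e^{-t(\bar R-R')}$.

b) Take $\bar R$ from (E2) and $t$ so large that $\alpha\le1-\tilde\alpha$. Lemma \ref{lem:bounds} b) with $\xi=\tilde\alpha\xi_0$ gives $\rho_\pm\le1-\tilde\alpha$, and (O2) holds. Now apply Theorem \ref{theo:main} b). Moderate functions are $O(1+W)$, and every function which is $O(1+W)$ is moderate for all large $t$.
\end{proof}

\begin{remark}
The ergodic theorem of \cite{br17} requires $|\gamma|<\gamma_0$. The definitions of the constants $\gamma_0$, $K_0$ and $\underline\alpha$ in Section 5 of that paper give
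$$\gamma_0\bar r\le K_0\underline\alpha\le\tilde\alpha K_0e^{-2K_0}\le\tilde\alpha/(2e).$$
So Corollary \ref{cor:BR} contains that theorem and enlarges its range by a factor of more than $2e$.
\end{remark}

\begin{example}
The two signs of $\gamma$ can behave differently. Let $\EE=\Aa=\Bb=\{0,1\}$ and $V\equiv1$. From state $0$ the game moves to state $a$. In state $1$ it stays if $a=b$ and moves to $0$ otherwise. Player 2 has no dominion other than $\EE$, so $\rho_+=0$. Player 1 has the additional dominion $\{0\}$. When he is the minimizer, $T_0^n1_{\{1\}}=2^{-n}1_{\{1\}}$, so $\rho_-=1/2$. The game is uniformly solvable exactly for $\gamma\bar r>-\ln2$.
\end{example}

\begin{example}
Consider the tug-of-war dynamics of \cite{pssw} on $\EE=C=[0,1]^k$, with $V\equiv1$. Each player names a point of $\EE$ within distance $\ell>0$ of the current state, and a fair coin decides which of the two points is the next state. The transitions are purely atomic, and every state is absorbing if both players stand still. For $m\ell\ge\sqrt k$ we have $\hat T^mc\ge2^{-m}\|c\|_\infty$. Avoidable sequences thus tend to zero uniformly, and $\rho_\pm=0$. For every reward and every $\gamma\ne0$ the game has a constant value and a stationary saddle point.
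\end{example}

\begin{example}
Let $X_{n+1}=F(X_n,A_n,B_n)+Z_n$ on $\R^k$, with fixed compact action sets and independent standard normal vectors $Z_n$. Suppose that $F$ is continuous and $|F(x,a,b)|\le\beta|x|+c_0$ with $\beta<1$. For $V(x)=e^{|x|}$ and any $\alpha\in(0,1)$, condition (L) holds with a large ball $C$. For $x\in C$ the transition densities lie between two positive functions $p_1\le p_2$ with $\int Vp_2<\infty$. In particular (O2) holds. If $c_j\le V$ is avoidable, then $\int c_jp_1\to0$, and hence $\int c_jp_2\to0$ by dominated convergence. Thus $\rho_\pm\le\alpha$, and the Poisson equation has a continuous solution for every reward and every $\gamma\ne0$. If $F$ is unbounded, (E1) and (E2) cannot both hold, since by \eqref{eq:path} the set $\{W\le\bar R\}$ would have full Lebesgue measure.
\end{example}

\begin{example}\label{ex:disc}
Continuity of the solution can fail without (O2). Let $\EE=C=[0,1]$, $V\equiv1$ and $\gamma>0$, and let player 2 have a single action. Player 1 either stays at $x$ and earns $x$, or jumps to a state of his choice and earns $0$. Then $\rho_+=0$ and $\phi=1$. The Poisson equation reads $1+v(x)=\max\{x+v(x),\sup v\}$. It forces $v(x)=\sup v-1$ for $x<1$, and hence $v(1)=\sup v$.
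\end{example}

\section{A Game without a Value}\label{sec:novalue}

Beyond the bound of Corollary \ref{cor:BR} b), the value itself may cease to exist. The game below satisfies all hypotheses of \cite{br17} with $W\equiv0$, except for the smallness of $|\gamma|$.

\begin{theorem}\label{theo:novalue}
Let $\tilde\alpha\in(0,1)$, $\gamma<0$ and $|\gamma|\bar r>-\ln(1-\tilde\alpha)$. There is a game with a discrete state space, two actions for each player and $0\le r\le\bar r$ which has the following properties.
\begin{itemize}
\item[a)] There is a state $\Delta$ with $Q(\{\Delta\}|x,a,b)\ge\tilde\alpha$ for all $x,a,b$.
\item[b)] For some initial state, $\sup_\pi\inf_\sigma J_{\pi\sigma}<\inf_\sigma\sup_\pi J_{\pi\sigma}$. This holds for history-dependent policies and also for Markov policies.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\theta:=|\gamma|\bar r$, $d:=\theta+\ln(1-\tilde\alpha)>0$ and $\ell:=\ln\frac{1+e^d}2<d$. For $j\ge1$ let $n_j:=j!$ and $I_j:=\{n_j,\ldots,n_{j+1}-1\}$. Choose words $\omega_j\in\{0,1\}^{n_j}$ such that every finite binary word is an initial segment of some $\omega_j$.

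Both players have the actions $0$ and $1$. The states are an absorbing state $\Delta$ and all finite sequences $x=((a_0,b_0),\ldots,(a_{k-1},b_{k-1}))$ of action pairs. From $x$ the game moves to $\Delta$ with probability $\tilde\alpha$. Otherwise the current action pair is appended to $x$. The initial state is the empty sequence. Until absorption the state records the history, so both classes of policies lead to the same payoffs. A sequence of length $k\in I_j$ is called \emph{open} if $(a_0,\ldots,a_{n_j-1})=\omega_j$. The reward is $\bar r$ in $\Delta$, it is $d/|\gamma|$ if the state is open and $a\ne b$, and it is $0$ in all other cases.

Consider the play without absorption. Let $c_k:=0$ if $X_k$ is open and $A_k\ne B_k$, and $c_k:=d$ otherwise. Let $Z_n$ be the expectation of $\exp(c_0+\cdots+c_{n-1})$ in this play. Conditioning on the time of absorption gives
$$e^{n\theta}\,\Ex e^{\gamma R_n}=Z_n+\frac{\tilde\alpha}{1-\tilde\alpha}\sum_{k=1}^nZ_k .$$
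Since $Z_n$ is increasing, $J_{\pi\sigma}=\bar r-\Lambda_{\pi\sigma}/|\gamma|$ with $\Lambda_{\pi\sigma}:=\liminf_n\frac1n\ln Z_n$.

\emph{For every $\sigma$ there is a $\pi$ with $\Lambda_{\pi\sigma}\le\ell$.} We construct a deterministic sequence of actions. Suppose that its first $n_j$ terms form the word $\omega_j$. If player 1 tossed fair coins during $I_j$, each of these stages would contribute the conditional factor $e^\ell$. We would then have
$$Z_{n_{j+1}}\le\exp\big(dn_j+\ell(n_{j+1}-n_j)\big).$$
The left-hand side is an average over the deterministic continuations on $I_j$, so one of them satisfies the same bound. Fix it, extend the resulting word to some $\omega_{j'}$, and repeat. The bound then holds for infinitely many $j$, and $n_j/n_{j+1}\to0$.

\emph{For every $\pi$ there is a $\sigma$ with $\Lambda_{\pi\sigma}\ge(\ell+d)/2$.} As long as $\pi$ prescribes a deterministic action, player 2 chooses the same action. If this goes on forever, then $\Lambda_{\pi\sigma}=d$. Otherwise there is a first stage $k$ at which $\pi$ gives both actions probability at least $\zeta$, for some $\zeta>0$. From this stage on player 2 tosses fair coins. Given the past, each later stage contributes the factor $e^\ell$ if the state is open and the factor $e^d$ if it is not.

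Let $n_j>k$ and $n\in I_{j+1}$. One of the blocks $I_j$ and $I_{j+1}$ contains at least $(n-n_j)/2$ stages before $n$; call it $I_{j'}$. With probability at least $\zeta$, the action $A_k$ differs from the corresponding letter of $\omega_{j'}$. In that event no state during $I_{j'}$ is open. Hence
$$Z_n\ge\zeta\exp\big(\ell(n-k-1)+(d-\ell)(n-n_j)/2\big).$$
Since $n_j/n\to0$, the claim follows.

Altogether
$$\sup_\pi\inf_\sigma J_{\pi\sigma}\le\bar r-\frac{\ell+d}{2|\gamma|}<\bar r-\frac{\ell}{|\gamma|}\le\inf_\sigma\sup_\pi J_{\pi\sigma},$$
which proves b). Part a) holds by construction.
\end{proof}

\end{document}
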